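# NORMALIZED LINEARIZED ATTENTION IS INVERTIBLE UP TO A SIXTY-DEGREE QUERY–KEY ANGLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel and influence analyses of linearized attention feed a network the rows of $XX^\top X$, rescaled to unit length. The attention step makes many rows nearly parallel, and the rescaling discards $n$ numbers. This paper asks whether the training set is still determined by what remains. The layer is shown to be a homeomorphism, so every configuration of unit features comes from exactly one training set. For orthogonal query and key projections, this holds if and only if their relative rotation is at most $60^\circ$, at every sample size $n\ge2$ and in every dimension $d\ge2$. Past that angle, three different training sets can have identical features. Sufficiency extends to non-orthogonal projections, block-causal masks, and residual connections of any strength. For tied projections under a causal mask, the sharp threshold is a query–key condition number of $3+2\sqrt2$. The parameter-free layer is inverted at linear rate $2/3$, and its inverse is Hölder continuous with optimal exponent $1/3$. Neither bound depends on the conditioning of the data. Finally, every feature configuration in general position is produced by a deep stack from an almost perfectly conditioned input.

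## 1 INTRODUCTION

Anonymous (2027) studies MLP-Attn, a two-layer ReLU network trained on the row-normalized features $XX^\top X$. The attention map cubes the condition number $\kappa_d(G)$ of the Gram matrix $G=XX^\top$, and on MNIST the normalized features reach correlations near $0.99998$. Given the labels and initialization, the neural tangent kernel (NTK), the trained weights, and the influence vector depend on the training inputs only through these features.

An influence score is therefore computed from features but read as a statement about data. That reading presumes that the features identify the data. Before normalization they do, since cubing singular values can be undone. After normalization, undoing the cube requires the discarded row norms, each of which depends on the whole unknown training set. The question is thus *which feature configurations can normalized linearized attention produce, and can two training sets produce the same one?*

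The answer depends on the angle between the query and key projections. It does not depend on the size of the weights.

### 1.1 Contributions

Theorem 4.1 shows that the layer is a homeomorphism whenever the query–key angle is at most $60^\circ$. Theorem 4.2 gives the converse for orthogonal projections, and Proposition 4.3 shows that normalization causes the threshold. For the parameter-free layer, Theorem 4.4 gives a reconstruction algorithm and a stability bound, both free of $\kappa_d(G)$. Theorem 4.5 shows that good input conditioning excludes no generic feature geometry at large depth. Theorem 4.6 treats tied projections and finds their exact threshold under a causal mask.

## 2 RELATED WORK

Attention has been made invertible by constraining a residual branch to be a contraction (Behrmann et al., 2019; Kim et al., 2021; Zha et al., 2021). Without that constraint, Nikolaou et al. (2025) prove almost-sure injectivity of language models on discrete prompts. Jiang & Haghtalab (2025) prove surjectivity results for several blocks, including almost-everywhere surjectivity of linear attention. For the layer studied here, Theorem 4.1 gives existence and uniqueness of the preimage at every continuous output, with an arbitrarily large attention branch. Henry et al. (2024) study the different problem of identifying the weights. Dong et al. (2021) establish rank collapse with depth, and Li et al. (2026) analyze the continuous-time flow of linear attention on the sphere. Invertibility of such a flow is automatic, but carries over directly only to small discrete steps.

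The closest mathematical precedents concern the parameter-free case. Its inverse turns out to solve a penalized form of the scatter equation of Tyler (1987). Such equations are treated by geodesic convexity (Wiesel, 2012) or Thompson-metric contraction (Sra & Hosseini, 2015), and Theorem 4.4 borrows the second method. Archakov & Hansen (2021) similarly recover a correlation matrix from its logarithm with the diagonal removed. Proposition 4.3 adapts the treatment of matrix word equations by Lawson & Lim (2006). The isotropic limit in Theorem 4.5 is the position of Forster (2002).

The sixty-degree theorem needs a different argument, since the query–key matrix is not symmetric. It combines the symmetry lemma of potential theory (Axler et al., 2001) with the integral solution of Sylvester's equation (Bhatia & Rosenthal, 1997).

## 3 METHODOLOGY

**Problem setup.** Let $d\ge2$, and let $\mathcal X=(\mathbb S^{d-1})^n$ be the set of $n\times d$ matrices with unit rows $x_i^\top$. The effective condition number $\kappa_d(G)$ is the ratio of the largest to the smallest positive eigenvalue of $G=XX^\top$. The projections enter through $A=W_KW_Q^\top\in\mathbb R^{d\times d}$. A *block-causal mask* divides the indices into consecutive blocks and lets $i$ attend to the set $J(i)$ formed by its own and all earlier blocks. A single block gives unmasked attention, and singleton blocks give causal attention.

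### 3.1 Normalized Attention Architecture

**Definition 3.1 (Normalized Linearized Attention).** For a residual weight $\gamma\ge0$, the layer $\Phi_{A,\gamma}:\mathcal X\to\mathcal X$ has output rows
$$
y_i=\operatorname{norm}\Big(\gamma x_i+\sum_{j\in J(i)}(x_j^\top Ax_i)\,x_j\Big),\qquad \operatorname{norm}(v)=v/\|v\|. \tag{1}
$$
The *parameter-free layer* $\Phi$ is the unmasked case $A=I$, $\gamma=0$. It is the feature map of MLP-Attn.

**Definition 3.2 (Query–Key Angle).** Let $\alpha(A)=\min_{\|u\|=1}u^\top Au$. If $\alpha(A)>0$, define $\angle(A)\in[0^\circ,90^\circ)$ by
$$
\cos^2\angle(A)=\alpha(A)\,\alpha(A^{-1}).
$$
The right side is at most one by Cauchy–Schwarz and is unchanged by positive scaling of $A$. For orthogonal $A$, $\angle(A)$ is the largest rotation angle of $A$.

*Remark 3.3 (Scope).* The condition $\alpha(A)>0$ makes (1) well defined (Lemma A.1). It loses no generality when $\gamma=0$. In that case $n$ copies of $x$ have a defined output only if $x^\top Ax\ne0$, and negating $A$ negates the output. When $\gamma=0$, an invertible value matrix can also be ignored, because it composes the layer with a homeomorphism of each sphere.

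## 4 THEORETICAL ANALYSIS

Two unmasked training sets with equal features must be related by a linear map followed by row rescaling. The unit norms bound one measure of their discrepancy from above, and the attention structure bounds it from below. The two bounds differ by the factor $2\cos\angle(A)$, which sets the threshold.

**Theorem 4.1 (Invertibility up to Sixty Degrees).** *If $\angle(A)\le60^\circ$, then $\Phi_{A,\gamma}$ is a homeomorphism of $\mathcal X$ for every $n$, every $\gamma\ge0$, and every block-causal mask.*

Full proof in Appendix A.1. The conclusion passes to stacks by composition, and to several heads by Remark A.2.

**Theorem 4.2 (Necessity for Orthogonal Projections).** *Let $A$ be orthogonal with $60^\circ<\angle(A)<90^\circ$, and let attention be unmasked.*

*(i) For every $n\ge2$, there are three distinct training sets of rank $\min(n,d)$ with the same image under $\Phi_{A,0}$.*

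*(ii) For every $\gamma\ge0$, the layer $\Phi_{A,\gamma}$ fails to be injective for all large even $n$.*

Full proof in Appendix A.2. The threshold is already visible for two points in a plane that $A$ rotates by $\phi$. Their angles $\theta$ and $\hat\theta$, before and after the layer, satisfy
$$
\cot\hat\theta=4\cos^2\phi\,\cot^3\theta+(4\cos^2\phi-1)\cot\theta. \tag{2}
$$
This cubic is monotone exactly when $\phi\le60^\circ$. Theorem 4.1 says that no larger configuration, in any dimension, fails earlier.

**Proposition 4.3 (No Threshold Without Normalization).** *For every invertible $A$, the map $X\mapsto XA^\top X^\top X$ is a bijection of the set of all real $n\times d$ matrices of rank $d$.*

Full proof in Appendix A.3.

The parameter-free layer can be inverted by solving for the discarded norms. Given $Y\in\mathcal X$ and $r\in(0,\infty)^n$, define
$$
C(r)=\sum_i r_i^2y_iy_i^\top,\qquad X(r)=\operatorname{diag}(r)\,Y\,C(r)^{-1/3},\qquad \Gamma(r)_i=\big(y_i^\top C(r)^{-2/3}y_i\big)^{-1/2}, \tag{3}
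$$
with matrix powers taken on the span of the $y_i$.

**Theorem 4.4 (Conditioning-Free Reconstruction).** *Let $Y=\Phi(X)$.*

*(i) Set $r^0=(1,\dots,1)$ and $r^{k+1}=\Gamma(r^k)$. Once $(2/3)^k\log n\le1$,*
$$
\|X(r^k)-X\|_F\le2\sqrt n\,(2/3)^k\log n.
$$

*(ii) For every $X'\in\mathcal X$,*
$$
\|X-X'\|_F\le15\sqrt n\,\big(nd\,\|\Phi(X)-\Phi(X')\|_F\big)^{1/3}.
$$
*The exponent $1/3$ cannot be increased, even for $n=2$.*

Full proof in Appendix A.4. For $n=60{,}000$, 56 iterations in exact arithmetic give error below $10^{-6}$, whatever the value of $\kappa_d(G)$.

Invertibility also allows a stack to be run backwards. Say that $Y\in\mathcal X$ is in *general position* if $n\ge d$ and every $d\times d$ row submatrix $Y_J$ is invertible. For such $Y$, put
$$
\mathcal V(Y)=-\binom nd^{-1}\sum_{|J|=d}\log|\det Y_J|\ \ge0.
$$

**Theorem 4.5 (Generic Features from Nearly Isotropic Inputs).** *Let $Y$ be in general position. For each depth $\ell\ge1$, exactly one $X\in\mathcal X$ satisfies $\Phi^\ell(X)=Y$, and*
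$$
\log\kappa_d(XX^\top)\le2\sqrt{\mathcal V(Y)/\ell}+\mathcal V(Y)/\ell.
$$

Full proof in Appendix A.5.

### 4.1 Tied Query and Key Projections

If $W_Q=W_K$ is invertible, then $A$ is symmetric positive definite. Write $\kappa(A)$ for its condition number. Theorem 4.1 covers $\kappa(A)\le4$, and symmetry extends this range.

**Theorem 4.6 (Threshold for Tied Projections).** *Let $A$ be symmetric positive definite.*

*(i) Under the causal mask, $\Phi_{A,0}$ is a homeomorphism for every $n$ if and only if $\kappa(A)\le3+2\sqrt2$.*

*(ii) Without a mask, $\Phi_{A,0}$ is a homeomorphism for every $n$ if $\kappa(A)<3+2\sqrt2$. It is not injective for $n=2$ if $\kappa(A)>33/5$.*

Full proof in Appendix A.6.

## 5 DISCUSSION

**The two architectures realize the same kernels.** MLP-Attn trained on $X$ is the plain ReLU network trained on $\Phi(X)$. Since $\Phi$ is a bijection, the two architectures realize exactly the same NTK matrices, weight trajectories, and influence vectors as the training set ranges over $\mathcal X$. Their differences on a fixed dataset reflect where $\Phi$ sends that dataset and its perturbations. Theorem 4.5 also limits input conditioning as a diagnostic. At sufficient depth, any features in general position, however poor their kernel, arise from an input with $\kappa_d(G)$ arbitrarily close to one.

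**Collisions are invisible to an audit of the kernel.** Given equal labels and initialization, the training sets of Theorem 4.2(i) have identical kernels, trained weights, and influence vectors at every width. For $n\ge d$, their test-time feature maps $x\mapsto\operatorname{norm}(X^\top XAx)$ still differ. Each of these maps is injective, so equal maps would force equal training sets.

## 6 LIMITATIONS

The angle criterion is necessary and sufficient for unmasked orthogonal projections, but only sufficient for general $A$. For unmasked tied projections, the threshold is located only between $3+2\sqrt2\approx5.83$ and $6.6$. Theorem 4.4 covers the parameter-free layer, and its stability bound weakens under composition. Low-rank query–key matrices and general value matrices inside a residual branch are not treated.

The results do not transfer to softmax. With scores $x_i^\top x_j/\sqrt d$ and $n-1>e^{2/\sqrt d}$, the inputs $(v,\dots,v)$ and $(v,\dots,v,-v)$ have the same normalized softmax output.

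## 7 CONCLUSION

Parameter-free linearized attention preserves its training set exactly, even after row normalization, and the training set can be recovered at a rate independent of its conditioning. Orthogonal projections keep invertibility precisely up to a relative rotation of $60^\circ$. Tied causal projections keep it precisely up to condition number $3+2\sqrt2$.

# SUPPLEMENTARY MATERIAL

## A THEORETICAL PROOFS AND DERIVATIONS

Three classical results are used.

- *Invariance of domain.* A continuous injection between boundaryless manifolds of equal dimension is open. Hence a continuous injection of the compact connected manifold $\mathcal X$ into itself is a homeomorphism.
- *Löwner–Heinz.* If $0\prec B\preceq B'$ and $0\le p\le1$, then $B^p\preceq B'^p$ and $B^{-p}\succeq B'^{-p}$.
- *Kantorovich.* For symmetric $A\succ0$ and unit $x$,
$$
(x^\top Ax)(x^\top A^{-1}x)\le\chi:=\frac{(\kappa(A)+1)^2}{4\kappa(A)}.
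$$
Equality holds at $x=(v_1+v_d)/\sqrt2$, where $v_1,v_d$ are orthonormal eigenvectors for the extreme eigenvalues.

### A.1 Proof of Theorem 4.1

**Lemma A.1 (Common Span).** *Let $\alpha(A)>0$, $P\succeq0$, and $M=\sum_i x_ix_i^\top$. Put $L=\gamma I+(P+M)A$ and $\mathcal U=\operatorname{range}(P+M)$. Then $L$ restricts to a bijection of $\mathcal U$, and*
$$
\mathcal U=\operatorname{range}P+\operatorname{span}\{Lx_i\}.
$$

*Proof.* Clearly $L\mathcal U\subseteq\mathcal U$. If $u=(P+M)w\ne0$, then
$$
w^\top Lu=\gamma\,w^\top(P+M)w+u^\top Au>0,
$$
which proves the first claim. Now let $w\in\mathcal U$ be orthogonal to $\operatorname{range}P$ and to every $Lx_i$. Then $w^\top L(P+M)w=w^\top LMw=0$. The display forces $(P+M)w=0$, so $w=0$. □

*Proof of Theorem 4.1.* Multiplying $A$ and $\gamma$ by the same positive number leaves the layer unchanged. It may therefore be assumed that $\alpha(A)=\alpha(A^{-1})\ge1/2$, which gives
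$$
2u^\top Au\ge\|u\|^2,\qquad 2u^\top Au\ge\|Au\|^2\qquad\text{for all }u. \tag{4}
$$
By invariance of domain, only injectivity needs proof.

*Reduction to one block.* Let two inputs have the same image, and assume inductively that they agree before a given block. Let $P$ be the sum of $x_jx_j^\top$ over those earlier rows. From now on $i$ ranges over the given block, and $X$ denotes the matrix of its rows. Put
$$
M=\sum_ix_ix_i^\top,\qquad M'=\sum_ix_i'x_i'^\top,\qquad D=M'-M,
$$
$$
L=\gamma I+(P+M)A,\qquad L'=L+DA.
$$
Equal outputs mean $L'x_i'=c_iLx_i$ with $c_i>0$. By Lemma A.1, $P+M$ and $P+M'$ have the same range. Restrict to this range and replace $A$ by its compression, which still satisfies (4). Then $P+M$ and $P+M'$ are positive definite, and $L,L'$ are invertible.

Define
$$
F=L^{-1}DA,\qquad N=FM'+D,\qquad \mathcal E=\operatorname{tr}(FM'F^\top).
$$
These satisfy
$$
(I+F)x_i'=c_ix_i,\qquad NA=LF+FM'A. \tag{5}
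$$

*The bound from unit norms.* By (5),
$$
N=(I+F)M'-M=\sum_ix_i(c_ix_i'-x_i)^\top.
$$
Since $x_i$ and $x_i'$ are unit vectors,
$$
\|c_ix_i'-x_i\|=\|c_ix_i-x_i'\|=\|Fx_i'\|.
$$
The matrix $(P+M)^{-1/2}X^\top$ has operator norm at most one, so
$$
\|(P+M)^{-1/2}N\|_F^2\le\sum_i\|Fx_i'\|^2=\mathcal E. \tag{6}
$$

*Two dissipation estimates.* Let $B=M'^{1/2}AM'^{1/2}$, and for $t\ge0$ set
$$
U(t)=e^{-tL}N,\qquad V(t)=Ae^{-tM'A}M'F^\top=AM'^{1/2}e^{-tB}M'^{1/2}F^\top.
$$
Along $\dot u=-Lu$ and $\dot w=-Bw$, the two inequalities in (4) give, respectively,
$$
\frac d{dt}\,u^\top(P+M)^{-1}u\le-\|u\|^2,\qquad \frac d{dt}\|w\|^2\le-\|AM'^{1/2}w\|^2.
$$
In particular, $e^{-tL}$ decays exponentially and $e^{-tB}$ is bounded. Integrating column by column and using (6),
$$
\int_0^\infty\|U\|_F^2\,dt\le\mathcal E,\qquad \int_0^\infty\|V\|_F^2\,dt\le\|M'^{1/2}F^\top\|_F^2=\mathcal E.
$$
The second identity in (5) gives
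$$
\operatorname{tr}(UV)=-\frac d{dt}\operatorname{tr}\big(e^{-tL}Fe^{-tM'A}M'F^\top\big),
$$
so $\int_0^\infty\operatorname{tr}(UV)\,dt=\mathcal E$. Therefore
$$
\int_0^\infty\|U-V^\top\|_F^2\,dt\le\mathcal E+\mathcal E-2\mathcal E=0.
$$
By continuity $U(0)=V(0)^\top$, that is, $N=FM'A^\top$.

*Conclusion.* It follows that $D=FM'(A^\top-I)$, and hence
$$
LD=DAM'(A^\top-I).
$$
Exchanging the two inputs gives
$$
L'D=DAM(A^\top-I).
$$
Subtracting yields $DAD=-DAD(A^\top-I)$. Thus $DADA^\top=0$, and so $DAD=0$. Then $(Dv)^\top A(Dv)=0$ for every $v$, and (4) forces $D=0$. Hence $F=0$ and $x_i'=c_ix_i$. Both are unit vectors and $c_i>0$, so $x_i'=x_i$, which completes the induction. □

*Remark A.2 (Several Heads).* Split the coordinates into heads, let $A$ be block diagonal, apply attention within each head, and normalize the concatenated output. Theorem 4.1 still holds. In the proof, replace $P,M,M'$ by their block-diagonal parts and apply Lemma A.1 in each head. Block $h$ of $N$ is then $\sum_i x_i^{(h)}(c_ix_i'^{(h)}-x_i^{(h)})^\top$. Summing the operator-norm estimate over heads bounds the left side of (6) by $\sum_i\|c_ix_i'-x_i\|^2=\mathcal E$. The remaining steps are unchanged.

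### A.2 Proof of Theorem 4.2

*Proof.* Choose an invariant plane that $A$ rotates by $\phi=\angle(A)$. In this plane take $n_1\ge1$ copies of $x_1$ and $n_2=n-n_1\ge1$ copies of $x_2$, at oriented angle $\theta\in(0,\pi)$ from $x_1$. Put $p=n_1n_2$. On the plane, $M=X^\top X$ satisfies
$$
\det M=p\sin^2\theta,\qquad M^2=nM-(\det M)I,
$$
and
$$
\langle Ax_1,MAx_2\rangle=\cos\phi\,\big[n_1\cos(\theta+\phi)+n_2\cos(\theta-\phi)\big].
$$
With $u=\cot\theta$, the oriented output angle $\hat\theta\in(0,\pi)$ therefore obeys
$$
\cot\hat\theta=\frac{\langle MAx_1,MAx_2\rangle}{\det M\,\sin\theta}=(1+u^2)(au-b)-u,
$$
where $a=n^2\cos^2\phi/p$ and $b=n(n_1-n_2)\sin\phi\cos\phi/p$. The case $n=2$ is (2).

The derivative of this cubic is $3au^2-2bu+a-1$, and
$$
b^2-3a(a-1)=\frac{n^2\cos^2\phi}{p^2}\,(n^2-p)\,(1-4\cos^2\phi)>0.
$$
The cubic thus has two distinct critical points, so three values of $\theta$ share one value of $\hat\theta$. The layer commutes with rotations of the plane, so the three inputs can be rotated to have identical outputs.

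To obtain rank $\min(n,d)$, let $\min(n,d)-2$ of the rows be fixed orthonormal vectors orthogonal to the plane, and apply the construction to the remaining rows. All scores between the two groups vanish, which proves (i).

For (ii), take $n_1=n_2=n/2$. Up to scale, the layer applies the matrix
$$
(\gamma/n)I+\tfrac12(x_1x_1^\top+x_2x_2^\top)A.
$$
The continuous function $\theta\mapsto\hat\theta$ converges pointwise, as $n\to\infty$, to the non-monotone function in (2). It is therefore not injective for large $n$, and rotating the inputs again gives a collision. □

### A.3 Proof of Proposition 4.3

*Proof.* The map preserves rank $d$. Fix $Z$ of rank $d$ and put $C=Z^\top Z$. Its preimages correspond bijectively, through $X=ZM^{-1}A^{-\top}$, to the solutions $M\succ0$ of $M(AMA^\top)M=C$. This equation is equivalent to
$$
M=C^{1/2}\big(C^{1/2}AMA^\top C^{1/2}\big)^{-1/2}C^{1/2}.
$$
The positive definite cone is complete in the Thompson metric $\min\{t\ge0:e^{-t}M\preceq M'\preceq e^tM\}$. Congruences preserve this metric, and the power $-1/2$ contracts it by a factor of $1/2$ by Löwner–Heinz. The right side therefore has exactly one fixed point. □

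### A.4 Proof of Theorem 4.4

*Proof.* The map $T(X)=XX^\top X$ cubes singular values and is a bijection of $\mathbb R^{n\times d}$. In (3), $X(r)=T^{-1}(\operatorname{diag}(r)Y)$, and row $i$ of $X(r)$ has norm $r_i/\Gamma(r)_i$. The true norms $r_i^*=\|X^\top Xx_i\|$ lie in $[1,n]$ and satisfy $X(r^*)=X$ and $\Gamma(r^*)=r^*$. Write $\delta(r,r')=\max_i|\log(r_i/r_i')|$. The next two steps take place on the span of the $y_i$.

*Contraction.* If $\delta(r,r')=t$, then $e^{-2t}C(r)\preceq C(r')\preceq e^{2t}C(r)$. Löwner–Heinz gives $\delta(\Gamma(r),\Gamma(r'))\le2t/3$. Hence $\delta(r^k,r^*)\le(2/3)^k\log n$.

*From norms to data.* Part (i) follows from the estimate
$$
\|X(r)-X(r^*)\|_F\le2\sqrt n\,\delta(r,r^*)\qquad\text{when }\delta(r,r^*)\le1. \tag{7}
$$
To prove it, write $r_i=r_i^*e^{h_i}$. For $s\in[0,1]$ put $Z=X(r^*e^{sh})$, $M=Z^\top Z$, and $W=\dot Z^\top Z$. Differentiate $ZM=\operatorname{diag}(r^*e^{sh})Y$ in $s$, multiply on the right by $M^{-1}$, and pair with $\dot Z$. This gives
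$$
\|\dot Z\|_F^2+\operatorname{tr}\big(W(W+W^\top)M^{-1}\big)=\langle\operatorname{diag}(h)Z,\dot Z\rangle.
$$
Let $b=\|M^{-1/2}W\|_F$. Since $\|WM^{-1/2}\|_F\le\|\dot Z\|_F$, the left side is at least
$$
\|\dot Z\|_F^2+b^2-b\|\dot Z\|_F\ge\tfrac34\|\dot Z\|_F^2.
$$
Also $\|Z\|_F^2=\operatorname{tr}C(r^*e^{sh})^{1/3}\le e^{2/3}n$. Thus $\|\dot Z\|_F\le\frac43e^{1/3}\sqrt n\,\|h\|_\infty\le2\sqrt n\,\|h\|_\infty$, and integration gives (7).

*Stability.* Let $Y'=\Phi(X')$, with true norms $r'$ and iteration map $\Gamma'$. Put
$$
\tilde X=T^{-1}(\operatorname{diag}(r^*)Y'),\qquad \eta=\|X-\tilde X\|_F.
$$
Writing $X=H+E$ and $\tilde X=H-E$,
$$
\tfrac12\langle T(X)-T(\tilde X),E\rangle=\|EH^\top\|_F^2+\operatorname{tr}\big((E^\top H)^2\big)+\|E^\top H\|_F^2+\|E^\top E\|_F^2\ge\frac{\|E\|_F^4}{d}.
$$
Since $\|E\|_F=\eta/2$ and $r_i^*\le n$, it follows that $\eta^3\le4nd\,\|Y-Y'\|_F$.

Suppose $\eta\le1/4$. The rows of $\tilde X$ have norms in $[1-\eta,1+\eta]$, so $\delta(r^*,\Gamma'(r^*))\le4\eta/3$. Contraction gives $\delta(r^*,r')\le4\eta$, and (7) applied to $Y'$ gives $\|\tilde X-X'\|_F\le8\sqrt n\,\eta$. Hence $\|X-X'\|_F\le9\sqrt n\,\eta$. The same bound holds for $\eta>1/4$, because $\mathcal X$ has diameter $2\sqrt n$. Since $9\cdot4^{1/3}<15$, the inequality in (ii) follows.

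Finally, $\Phi$ sends the pair $(\cos\omega,\pm\sin\omega)$ to the pair with $\tan\hat\omega=\tan^3\omega$. Comparison with $\omega=0$ shows that the exponent is optimal. □

### A.5 Proof of Theorem 4.5

*Proof.* Existence and uniqueness follow from Theorem 4.1. By Lemma A.1, every intermediate configuration has rank $d$. Each layer applies an invertible matrix and rescales rows, so every intermediate configuration is in general position.

Consider one layer with input $Z$. Let $M=Z^\top Z$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\mu_j=d\lambda_j/n$, so that $\sum_j\mu_j=d$. Jensen's inequality gives $\log\|Mz_i\|\ge z_i^\top(\log M)z_i$. Hence
$$
\mathcal V(\Phi(Z))-\mathcal V(Z)=\frac dn\sum_i\log\|Mz_i\|-\log\det M\ge\sum_j\psi(\mu_j), \tag{8}
$$
where $\psi(\mu)=(\mu-1)\log\mu\ge0$.

If $v$ is a top eigenvector of $M$, then $|v^\top Mz_i|/\|Mz_i\|\ge|v^\top z_i|$. The reverse inequality holds for a bottom eigenvector. Squaring and summing shows that $\mu_1\ge1$ never decreases along the stack, and that $\mu_d\le1$ never increases. Therefore $\psi(\mu_1)+\psi(\mu_d)$ is smallest at the input $X$.

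Hadamard's inequality gives $\mathcal V(X)\ge0$. Summing (8) over the layers therefore shows that, at the input,
$$
\psi(\mu_1)+\psi(\mu_d)\le q:=\mathcal V(Y)/\ell.
$$
Let $a=\log\mu_1$ and $b=-\log\mu_d$. Then $\psi(\mu_1)\ge a^2$ and $\psi(\mu_d)\ge b^2/(1+b)$. Thus $a\le\sqrt q$ and $b\le\sqrt q+q$, and $\log\kappa_d(XX^\top)=a+b$. □

### A.6 Proof of Theorem 4.6

The Kantorovich constant increases with $\kappa(A)$, and $\chi=2$ at $\kappa(A)=3+2\sqrt2$. Write $\|u\|_A^2=u^\top Au$.

*Proof of (i).* Let $P$ be the sum of $x_jx_j^\top$ over the earlier rows. The next row is mapped by
$$
\varphi_P(x)=\operatorname{norm}\big(PAx+(x^\top Ax)x\big).
$$
Fix a unit vector $y$, and let $u=u(s)=(PA+sI)^{-1}y$ for $s>0$. Through $x=u/\|u\|$ and $s=x^\top Ax$, the preimages of $y$ correspond bijectively to the zeros of
$$
h(s)=\log\frac{u^\top Au}{u^\top u}-\log s.
$$
This function is analytic, and it tends to $+\infty$ as $s\to0$ and to $-\infty$ as $s\to\infty$. Put
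$$
Q=s(PA+sI)^{-1},\qquad g=\frac{Au}{u^\top Au}-\frac u{u^\top u}.
$$
Since $su'=-Qu$ and $g^\top u=0$,
$$
sh'(s)=g^\top(I-2Q)u-1. \tag{9}
$$
The matrix $Q$ is self-adjoint in the $A$-inner product, with spectrum in $(0,1]$. Hence $\|(I-2Q)u\|_A\le\|u\|_A$. Moreover,
$$
\|g\|_{A^{-1}}^2\|u\|_A^2=\frac{(u^\top Au)(u^\top A^{-1}u)}{(u^\top u)^2}-1\le\chi-1.
$$
If $\chi\le2$, then $h$ is nonincreasing, analytic, and nonconstant, so it has exactly one zero. Every $\varphi_P$ is then bijective, and induction over the rows shows that the layer is a homeomorphism.

If $\chi>2$, choose a unit $x$ attaining Kantorovich equality, and evaluate $g$ at $u=x$. The vector
$$
w=\|x\|_A\,A^{-1}g/\|g\|_{A^{-1}}
$$
is $A$-orthogonal to $x$, has the same $A$-norm, and satisfies $g^\top w=\sqrt{\chi-1}>1$. Let the first $n-1$ rows all equal $\operatorname{norm}(x+w)$, and take $y=\varphi_P(x)$. Then $s_0=x^\top Ax$ is a zero of $h$, and $u(s_0)$ is a positive multiple of $x$.

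As $n\to\infty$, the matrix $I-2Q$ at $s_0$ tends to the $A$-orthogonal reflection in the line through $x+w$. This reflection sends $x$ to $w$. By (9), $h'(s_0)>0$ for large $n$. In view of its limits, $h$ then has at least three zeros, so the layer is not injective. □

*Proof of (ii).* Assume first that $\chi<2$.

*The differential is invertible at rank $d$.* Let $(\xi_i)$ be a tangent vector in its kernel. Put
$$
z_i=A^{1/2}x_i,\qquad \zeta_i=A^{1/2}\xi_i,\qquad B=\sum_iz_iz_i^\top,
$$
$$
D=\sum_i(\zeta_iz_i^\top+z_i\zeta_i^\top),\qquad F=B^{-1}D.
$$
The unnormalized output is $A^{-1/2}Bz_i$. Its direction is stationary, so $\zeta_i=s_iz_i-Fz_i$ for some scalars $s_i$. Tangency reads $z_i^\top A^{-1}\zeta_i=0$, and $z_i^\top A^{-1}z_i=1$, so $s_i=z_i^\top A^{-1}Fz_i$. By Cauchy–Schwarz and Kantorovich,
$$
s_i^2\|z_i\|^2\le\chi\,\|Fz_i\|^2.
$$
Substituting $\zeta_i$ into the definition of $D$ gives
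$$
D+FB+BF^\top=2\sum_is_iz_iz_i^\top.
$$
Let $a^2=\sum_i\|F^\top z_i\|^2$ and $b^2=\sum_i\|Fz_i\|^2$. Pairing the last identity with $F$ and using $D=BF=F^\top B$,
$$
2a^2+b^2=2\sum_is_i\,z_i^\top F^\top z_i\le2\sqrt\chi\,ab.
$$
Since $\chi<2$, this forces $a=b=0$. Hence $F=0$, every $s_i=0$, and every $\xi_i=0$.

*There is exactly one preimage.* Fix $Y$. By Lemma A.1, every preimage spans the same subspace as $Y$. Restrict to that subspace and compress $A$, which does not increase $\kappa(A)$. The matrices $A_\tau=(1-\tau)I+\tau A$, $\tau\in[0,1]$, satisfy $\kappa(A_\tau)\le\kappa(A)$. The set $\{(\tau,X):\Phi_{A_\tau,0}(X)=Y\}$ is compact, and by the implicit function theorem it is locally a graph over $\tau$. The number of preimages is therefore independent of $\tau$. It equals one at $\tau=0$ by Theorem 4.1.

*Failure above $33/5$.* Restrict to the plane of the extreme eigenvectors and scale $A$ to $\operatorname{diag}(\kappa,1)$. Place two rows at polar angles $\beta\pm\omega$, with $0<\omega<\pi/2$, and write the output angles as $\hat\beta\pm\hat\omega$. At $\beta=0$ one has $\hat\beta=0$ and $\tan\hat\omega=\tan^3\omega/\kappa$. The Jacobian determinant there has the sign of $\partial_\beta\hat\beta$.

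Put $q=\tan^2\omega$. In the frame rotating with $\beta$, and up to a constant factor, the unnormalized outputs at $\beta=0$ are $(\kappa,\pm q^{3/2})$. Their $\beta$-derivatives are $-(\kappa-1)(\pm q^{1/2},q)$. Hence
$$
\partial_\beta\hat\beta=1-\frac{q(\kappa-1)(\kappa-q)}{\kappa^2+q^3}.
$$
This equals $1$ at $q=\kappa$ and $(33-5\kappa)/(27+\kappa)$ at $q=\kappa/3$. For $\kappa>33/5$ the Jacobian takes both signs, which is impossible for an injective smooth map of the torus. □
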